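# The cost of the Doppler effect on a large Ricean multiple antenna channel: a variational approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multiple antenna channel which is the sum of a frequency selective deterministic part and of a spatially white Gaussian multipath part whose taps share one Doppler spectrum. The input is white and the receiver knows the channel. For large numbers of antennas, Hachem, Moustakas and Pastur approximated the mutual information through a system of integral equations. In this paper, it is shown that their approximation is always largest when there is no Doppler effect. Among the nonnegative covariance functions in time, the memoryless one is the worst. The loss is then at most $1/e$ nat per antenna at any signal to noise ratio, and this constant is optimal. For square channels, the largest possible loss is identified for every Doppler spectrum. These results follow from a max-min formula for the approximation. For the exact mutual information with fixed numbers of antennas, the absence of Doppler effect is best on all channels of the model if and only if there is one antenna at each side.

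## 1 Introduction and problem statement

Since the work of Telatar [16], the ergodic mutual information of a Multiple Input Multiple Output (MIMO) channel has mostly been computed from the law of the channel matrix at one time and one frequency. This is legitimate when the channel is flat or time invariant. When it is selective in both time and frequency, the Doppler effect transfers power between frequencies, and the Doppler spectrum enters the mutual information even though the receiver knows the channel.

Specifically, with $T$ transmit and $N$ receive antennas, let the received signal be
$$Y(k)=\sum_{|k-\ell|\le L}\bigl(A(k-\ell)+X(k,\ell)\bigr)S(\ell)+V(k),$$
where $S$ and $V$ are independent standard white complex Gaussian processes. The matrices $A(\ell)$ describe the line of sight and the specular paths. The scattered part $X$ is Gaussian and has a Doppler spectrum $\nu$. Hachem, Moustakas and Pastur [9] proved that when $N$ and $T$ grow proportionally and the time correlations are summable, the mutual information $I(\nu)$ equals $J(\nu)+o(T)$, where $J(\nu)$ is obtained by solving two nonlinear integral equations.

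If $A=0$, then $J$ is the Marchenko-Pastur value for every $\nu$. At leading order, the Doppler spectrum thus acts only through the frequency selectivity of $A$. The simulations of [9] show a very weak dependence on the Doppler spread for some choices of $A$ and a strong one for others. We ask *in which direction the Doppler effect moves the mutual information, and by how much it can move it*.

We shall see that it can only decrease $J$. If the covariance function of the fading is nonnegative, then $J(\nu)$ lies between the values for the memoryless and the motionless channels. When this function also tends to zero, we compute the largest loss in closed form, in terms of the numbers of antennas and of the rank of the deterministic part. For a square channel and an arbitrary $\nu$, the largest loss per antenna is
$$\Lambda(\nu)=\sup_{u>0}\int_0^1\log^+\frac{u(f)}{(\nu\star u)(f)}\,df. \tag{1.1}$$
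We then consider the exact mutual information. The Doppler effect never increases it when $N=T=1$. For every other pair $(N,T)$ and every nontrivial Doppler spectrum, we exhibit a channel on which it does.

The comparison results for fading channels that we know concern other parameters. Hösli, Kim and Lapidoth [11] proved monotonicity in the line of sight matrix of a flat channel. The effect of correlations between the taps was studied in [12, 18]. For doubly selective channels and the related band matrices, there are representations of the mutual information through Lyapunov exponents [13] and matrix recursions [7], and a formula for a cascade of a frequency selective and a time selective fading [17]. The role of the Doppler frequency is examined numerically in [7]. Deterministic approximations are available for non-centered matrices with independent entries [5, 8] and for broad classes of centered Gaussian matrices [19]. To our knowledge, neither the sign nor the extreme size of the Doppler contribution to $J$ has been determined.

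Approximations of this kind are known to be stationary values of explicit functionals, see *e.g.* [6]. Stationarity alone does not compare two spectra, and our main tool is a global max-min formula. Its inner minimum is a matrix scaling problem. The closest result we know is the formula of Mai and Speicher [14], which expresses the Fuglede-Kadison determinant of a matrix-valued semicircular element through the Gurvits capacity. That formula corresponds to a centered channel without noise. The functional behind (1.1) is the rate function of Donsker and Varadhan [4]. For fixed $N$ and $T$ we use the standard Gaussian interpolation and Wick calculus [15]. For even moments of centered matrices, a comparison with the scalar Gaussian variable, similar in spirit to Lemma 6.1 below, is due to Buchholz [2].

The results are stated in Section 2 and illustrated in Section 3. The max-min formula is established in Section 4. The theorems are proven in Sections 5 and 6.

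## 2 Assumptions and the results

Let $\mathbb T=\mathbb R/\mathbb Z$. Unless otherwise specified, integrals are taken over $\mathbb T$ with respect to the Lebesgue measure, and $\langle x,y\rangle=\int xy$. A *positive function* is a continuous function $\mathbb T\to(0,\infty)$. The supremum in (1.1) is taken over these functions.

The channel is the block band matrix
$$H(k,\ell)=A(k-\ell)+T^{-1/2}\phi(k-\ell)W(k,\ell),\qquad k,\ell\in\mathbb Z .$$
Here $A:\mathbb Z\to\mathbb C^{N\times T}$ and $\phi:\mathbb Z\to[0,\infty)$ are supported by $\{-L,\dots,L\}$. The $NT$ entries of $W$ are independent centered circular Gaussian fields with
$$\mathbb E\,W_{ij}(k,\ell)\overline{W_{ij}(k',\ell')}=\delta_{k-\ell,k'-\ell'}\,\gamma(k-k'),\qquad \gamma(k)=\int e^{-2\imath\pi kf}\nu(df).$$
The Doppler spectrum $\nu$ is a probability measure on $\mathbb T$. The *motionless* channel corresponds to the Dirac mass at zero, denoted $\nu_0$. The *memoryless* channel corresponds to the Lebesgue measure, denoted $\nu_\infty$. We write
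$$\sigma^2=\sum_\ell\phi(\ell)^2>0,\qquad t=\frac{\sigma^2}{T},\qquad \mathbf A(f)=\sum_\ell e^{2\imath\pi\ell f}A(\ell),$$
$$Ku(f)=\int u(f-v)\,\nu(dv),\qquad K^*u(f)=\int u(f+v)\,\nu(dv).$$

Let $H^n=[H(k,\ell)]_{|k|\le n,\,|\ell|\le n+L}$. The mutual information is
$$I(\nu)=\limsup_{n}\frac1{2n+1}\,\mathbb E\log\det(I+H^nH^{n*}).$$
Recall Szegő's theorem [1]: if $B_n$ are the block Toeplitz matrices with $2n+1$ block rows of a continuous Hermitian symbol $\mathbf B$, then $(2n+1)^{-1}\operatorname{Tr}F(B_n)\to\int\operatorname{Tr}F(\mathbf B)$ for every continuous $F$. When $\nu=\nu_0$, the matrix $H^nH^{n*}$ is block Toeplitz. By dominated convergence,
$$I(\nu_0)=\int\mathbb E\log\det\bigl(I+(\mathbf A(f)+\sqrt t\,G)(\mathbf A(f)+\sqrt t\,G)^*\bigr)\,df, \tag{2.1}$$
where $G$ has independent $\mathcal{CN}(0,1)$ entries.

Consider now the system
$$\begin{aligned}
x&=\operatorname{Tr}\bigl(sI_N+\tilde s^{-1}\mathbf A\mathbf A^*\bigr)^{-1},&\qquad s&=1+tKy,\\
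y&=\operatorname{Tr}\bigl(\tilde sI_T+s^{-1}\mathbf A^*\mathbf A\bigr)^{-1},&\tilde s&=1+tK^*x .
\end{aligned} \tag{2.2}$$
For every $\nu$, it has a unique solution $(x_\nu,y_\nu)$ in positive functions (Lemma 4.1). At this solution, set
$$J(\nu)=\int\Bigl[\log\det\bigl(sI_N+\tilde s^{-1}\mathbf A\mathbf A^*\bigr)+T\log\tilde s\Bigr]-t\langle x,Ky\rangle. \tag{2.3}$$
In the notations of [9], $x=T\boldsymbol\varphi_T(\cdot,-1)$, $y=T\tilde{\boldsymbol\varphi}_T(\cdot,-1)$ and $J=N\mathcal I_T$. Let all the parameters depend on $T$, and assume that:

1. $N/T$ and $\sigma^2$ stay in a compact subset of $(0,\infty)$;
2. $\sum_k|\gamma(k)|$ stays bounded;
3. $\sum_\ell\|A(\ell)\|$ stays bounded.

Then [9, Th. 2.4] states that
$$I(\nu)=J(\nu)+o(T)\qquad(T\to\infty). \tag{2.4}$$

The next four theorems are exact statements about $J$, and they do not require Assumptions 1–3.

**Theorem 2.1.** *For all $N,T,A,\sigma$ and $\nu$, we have $J(\nu)\le J(\nu_0)$. Equality holds if and only if $y_{\nu_0}(\cdot-v)=y_{\nu_0}$ for every $v\in\operatorname{supp}\nu$.*

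In particular, there is no loss if the singular values of $\mathbf A(f)$ do not depend on $f$. If $\nu$ has a density, there is a loss as soon as $y_{\nu_0}$ is not constant.

Fix $N$, $T$ and an integer $1\le r\le N\wedge T$. The largest loss is
$$\mathcal L_r(\nu)=\sup\,\bigl(J(\nu_0)-J(\nu)\bigr),$$
where the supremum is taken over all $\sigma>0$, all $L$, and all $A$ such that $\operatorname{rank}\mathbf A(f)\le r$ for every $f$. For $c>1$, let
$$\Delta(c)=\frac{c^{\,c}}{e\,(c-1)^{c-1}}-c(c-1)\log\frac c{c-1},\qquad\text{and let }\Delta(1)=\frac1e .$$

**Theorem 2.2.** *Assume that $\gamma(k)\ge0$ for all $k$. Then, for all $N,T,A$ and $\sigma$,*
$$J(\nu_\infty)\le J(\nu)\le J(\nu_0).$$
*Moreover,*
$$\mathcal L_r(\nu)\le r\,\Delta\Bigl(\frac{N\vee T}r\Bigr)\le\frac re,$$
*and the first of these two inequalities is an equality if $\gamma(k)\to0$ as $k\to\infty$.*

**Theorem 2.3.** *For every $\nu$, we have $\mathcal L_r(\nu)\le r\Lambda(\nu)$. Equality holds when $N=T=r$.*

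**Theorem 2.4.** *Let $N=T$ and $\sigma>0$. Let $\nu$ and $\nu'$ have real covariance functions $\gamma$ and $\gamma'$. Then $J(\nu)\ge J(\nu')$ for all $L$ and $A$ if and only if $\gamma(k)\ge\gamma'(k)$ for all $k$.*

These results carry over to the mutual information in the regime of [9].

**Corollary 2.5.** *Under Assumptions 1–3, if $\operatorname{rank}\mathbf A(f)\le r$ for all $f$, then*
$$o(T)\le I(\nu_0)-I(\nu)\le r\Lambda(\nu)+o(T).$$
*If in addition $\gamma\ge0$, then $I(\nu)\ge I(\nu_\infty)-o(T)$, and $\Lambda(\nu)$ can be replaced with $\Delta((N\vee T)/r)$.*

Replacing $(N,T,A)$ with $(jN,jT,A\otimes I_j)$ at fixed $\sigma$ multiplies $J$ by $j$. Hence, for a summable $\gamma$, the optimal constants of Theorems 2.2 and 2.3 are also asymptotically optimal for $I$. Our last theorem shows that the first $o(T)$ in Corollary 2.5 cannot be replaced with zero.

**Theorem 2.6.** *(i) If $N=T=1$, then $I(\nu)\le I(\nu_0)$ for all $A,\phi$ and $\nu$.*

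*(ii) If $(N,T)\ne(1,1)$ and $\nu\ne\nu_0$, there exist $A$ and $\phi$, with $L=1$, such that $I(\nu)>I(\nu_0)$.*

Two remarks are in order. First, the input is white throughout, as in [9]. We make no claim about an input covariance optimized by the transmitter.

Second, it is enough to treat the case $N\ge T$. Indeed, exchange $N$ and $T$, replace $\mathbf A$ with $\mathbf A^*$, reflect $\nu$ and $\phi$, and keep $t$ fixed. This exchanges $x$ and $y$, and preserves $J$ and $\Lambda$. It also replaces $H$ with $H^*$. This preserves $I$, because adding or deleting a row or a column $h$ changes the log-determinant by at most $\log(1+\|h\|^2)$. In all the proofs we assume that
$$d=N-T\ge0 .$$

## 3 Examples

Consider first the Gauss-Markov model $\gamma(k)=e^{-f_d|k|}$ with $f_d>0$. When $N=T$, Theorem 2.4 shows that $J$ is a nonincreasing function of $f_d$. By Theorem 2.2, the largest loss per antenna of the smaller array is
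$$\Delta(1)\approx0.368,\qquad\Delta(2)=4/e-2\log2\approx0.085,\qquad\Delta(4)\approx0.036$$
nat when the ratio of the array sizes is $1$, $2$ or $4$. These values do not depend on $f_d$, since the delay spread of $A$ is not restricted.

For a nonnegative $\gamma$ and $r<N\vee T$, Equation (5.6) below gives
$$J(\nu_0)-J(\nu)\le\frac{r^2}{8\,\bigl((N\vee T)-r\bigr)} .$$
Thus, if the deterministic part consists of a bounded number of rank one paths, the *total* loss vanishes as the arrays grow, uniformly in the powers. A loss proportional to the number of antennas requires a rank proportional to it. This agrees with the contrast reported in [9] between low rank and full rank deterministic parts.

The next proposition, proven in the appendix, describes what happens when $\gamma$ is not nonnegative.

**Proposition 3.1.** *(i) If $\gamma$ is real and tends to zero, then $\Lambda(\nu)\ge1/e$, with equality if and only if $\gamma\ge0$.*

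*(ii) For the Jakes density $\pi^{-1}(f_d^2-f^2)^{-1/2}$ on $(-f_d,f_d)$, with $0<f_d<1/2$, we have $1/e<\Lambda(\nu)\le\log\pi$.*

*(iii) If $0\notin\operatorname{supp}\nu$, then $\Lambda(\nu)=\infty$.*

The Jakes covariance does not satisfy Assumption 2, so our statements for this model concern $J$. By Theorem 2.4, on some square channels it is worse than memoryless fading.

## 4 A max-min formula

For $a,b>0$, let $D(a\|b)=a\log(a/b)-a+b$. This function is jointly convex and homogeneous of degree one. Hence it is subadditive:
$$D\Bigl(\sum a_i\Big\|\sum b_i\Bigr)\le\sum D(a_i\|b_i). \tag{4.1}$$
Let $\mathcal B_r$ be the set of continuous functions $\beta:\mathbb T\to(T-r,T]$. For $\beta\in\mathcal B_T$, define
$$\mathcal M_\nu(\beta)=\inf_{x,y}\Bigl\{\int\bigl[D(\beta+d\,\|\,x)+D(\beta\,\|\,y)\bigr]+t\langle x,Ky\rangle\Bigr\}, \tag{4.2}$$
where the infimum is taken over positive functions. In this section, $\mathbf A$ may be any continuous matrix function.

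**Lemma 4.1.** *(i) The system (2.2) has a unique solution in positive functions, and $J(\nu)$ is continuous in $\mathbf A$ for the uniform norm.*

*(ii) For $\beta\in\mathcal B_T$, the system*
$$x(1+tKy)=\beta+d,\qquad y(1+tK^*x)=\beta \tag{4.3}$$
*has a unique solution in positive functions, and this solution attains the infimum in (4.2).*

*Proof.* We use a contraction argument, in the spirit of [10]. Any solution of either system takes its values in $(0,N]$. Pairs of continuous functions with values in $(0,N]$ form a complete space for the uniform distance between their logarithms.

For this distance, the map $(x,y)\mapsto(s,\tilde s)$ has Lipschitz constant at most $tN/(1+tN)<1$, since this number bounds the derivative of $v\mapsto\log(1+te^v)$ for $e^v\le N$. If $s$ and $\tilde s$ are multiplied by factors in $[e^{-\varepsilon},e^\varepsilon]$, then so are $(s+\lambda/\tilde s)^{-1}$ and $(\tilde s+\lambda/s)^{-1}$ for all $\lambda\ge0$, as well as $(\beta+d)/s$ and $\beta/\tilde s$. Both systems are therefore fixed point equations for strict contractions. The contraction constant does not depend on $\mathbf A$, and the image of a given pair is continuous in $\mathbf A$. This gives existence, uniqueness and continuity.

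Let $(x,y)$ solve (4.3), and replace it with $(xe^{\alpha},ye^{\tilde\alpha})$ in (4.2). Using $e^{\alpha(f)+\tilde\alpha(f-v)}\ge1+\alpha(f)+\tilde\alpha(f-v)$ in the last term, and then (4.3), we see that the functional increases by at least
$$\int\bigl[x(e^\alpha-1-\alpha)+y(e^{\tilde\alpha}-1-\tilde\alpha)\bigr]\ge0 .\qquad\square$$

For a positive function $w$, let
$$\beta_w=\operatorname{Tr}\,w(wI_T+\mathbf A^*\mathbf A)^{-1},\qquad \mathcal E(w)=\int\bigl[\log\det(wI_T+\mathbf A^*\mathbf A)-\beta_w\log w\bigr].$$
One can view $\beta_w(f)$ as the number of transmit dimensions that the deterministic part leaves unused at the frequency $f$. If $\operatorname{rank}\mathbf A\le r$ everywhere, then $\beta_w\in\mathcal B_r$.

**Proposition 4.2.** *We have*
$$J(\nu)=\max_w\bigl\{\mathcal E(w)+\mathcal M_\nu(\beta_w)\bigr\}.$$
*The maximum is taken over positive functions. It is attained at $w_\nu=s\tilde s$, where $s$ and $\tilde s$ are given by (2.2).*

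*Proof.* Let $(x,y)$ solve (2.2). Put $w=s\tilde s$, $\beta=\beta_w$ and $b=\beta+d$. Then $xs=b$ and $y\tilde s=\beta$, so $(x,y)$ solves (4.3). The functions
$$p=b-x=txKy,\qquad\tilde p=\beta-y=tyK^*x$$
both have integral $P=t\langle x,Ky\rangle$. By Lemma 4.1,
$$\mathcal M_\nu(\beta)=\int\bigl[b\log s-p+\beta\log\tilde s-\tilde p\bigr]+P=\int\bigl[d\log s+\beta\log w\bigr]-P .$$
On the other hand, (2.3) can be written as
$$J(\nu)=\int\bigl[\log\det(wI_T+\mathbf A^*\mathbf A)+d\log s\bigr]-P. \tag{4.4}$$
Hence $J(\nu)=\mathcal E(w)+\mathcal M_\nu(\beta)$.

Now let $w'$ be any positive function. Put $\beta'=\beta_{w'}$, $b'=\beta'+d$, $\xi=\sqrt{b'/b}$ and $\tilde\xi=\sqrt{\beta'/\beta}$. We bound $\mathcal M_\nu(\beta')$ by using the pair $(x\xi,y\tilde\xi)$ in (4.2). Since $2\xi(f)\tilde\xi(f-v)\le\xi(f)^2+\tilde\xi(f-v)^2$,
$$t\langle x\xi,K(y\tilde\xi)\rangle\le\frac12\int\bigl[p\xi^2+\tilde p\tilde\xi^2\bigr].$$
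Since $b'/(x\xi)=s\xi$ and $2\xi\le1+\xi^2$,
$$D(b'\|x\xi)+\frac{p\xi^2}2\le b'\log s+\frac{b'}2\log\frac{b'}b-\frac{b'}2+\frac x2=b'\log s+\frac12D(b'\|b)-\frac p2 .$$
The same inequality holds with $(\beta',\beta,y,\tilde s,\tilde p,\tilde\xi)$ in place of $(b',b,x,s,p,\xi)$. By (4.1), $D(b'\|b)\le D(\beta'\|\beta)$. Therefore,
$$\mathcal M_\nu(\beta')\le\int\bigl[d\log s+\beta'\log w+D(\beta'\|\beta)\bigr]-P .$$
In view of (4.4), it remains to prove the pointwise inequality
$$D(\beta'\|\beta)\le\log\frac{\det(wI_T+\mathbf A^*\mathbf A)}{\det(w'I_T+\mathbf A^*\mathbf A)}+\beta'\log\frac{w'}w. \tag{4.5}$$
Let $\lambda_1,\dots,\lambda_T$ be the eigenvalues of $\mathbf A^*\mathbf A$, and put
$$\theta_i=\frac w{w+\lambda_i},\qquad\theta_i'=\frac{w'}{w'+\lambda_i},\qquad\rho_i=\frac{w+\lambda_i}{w'+\lambda_i}.$$
The right hand side of (4.5) equals $\sum_i[\theta_i'\log(\theta_i'/\theta_i)+(1-\theta_i')\log\rho_i]$. Moreover,
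$$(1-\theta_i')\log\rho_i\ge(1-\theta'_i)(1-\rho_i^{-1})=\theta_i-\theta_i' .$$
The sum is thus at least $\sum_iD(\theta_i'\|\theta_i)$, and (4.5) follows from (4.1). $\square$

Since $\mathcal E$ does not depend on $\nu$, the deterministic part can be eliminated from our extremal problems.

**Proposition 4.3.** *For any $t>0$ and any two spectra $\nu$ and $\nu'$,*
$$\sup_{A}\bigl(J(\nu')-J(\nu)\bigr)=\sup_{\beta\in\mathcal B_r}\bigl(\mathcal M_{\nu'}(\beta)-\mathcal M_\nu(\beta)\bigr),$$
*where the first supremum is taken over the finitely supported $A$ with $\operatorname{rank}\mathbf A\le r$ everywhere.*

*Proof.* By Proposition 4.2,
$$(\mathcal M_{\nu'}-\mathcal M_\nu)(\beta_{w_\nu})\le J(\nu')-J(\nu)\le(\mathcal M_{\nu'}-\mathcal M_\nu)(\beta_{w_{\nu'}}). \tag{4.6}$$
The upper bound shows that the first supremum is at most the second.

Conversely, let $\beta\in\mathcal B_r$, and let $(x,y)$ solve (4.3) for $\nu$. Put
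$$w=(1+tKy)(1+tK^*x),\qquad\lambda=\frac{w\,(T-\beta)}{\beta-T+r},\qquad\mathbf A=\sqrt\lambda\begin{bmatrix}I_r&0\\0&0\end{bmatrix}.$$
Then $\beta_w=\beta$. It follows that $(x,y)$ solves (2.2), so that $w=w_\nu$. The lower bound in (4.6) gives $J(\nu')-J(\nu)\ge(\mathcal M_{\nu'}-\mathcal M_\nu)(\beta)$. We conclude by approximating $\sqrt\lambda$ uniformly with trigonometric polynomials and using Lemma 4.1(i). $\square$

## 5 Proofs of Theorems 2.1–2.4 and of Corollary 2.5

### 5.1 Basic tools

The minimum over $x$ in (4.2) is attained at $x=(\beta+d)/(1+tKy)$. Hence
$$\mathcal M_\nu(\beta)=\inf_y\int\bigl[(\beta+d)\log(1+tKy)+D(\beta\|y)\bigr]. \tag{5.1}$$
For a number $\beta>0$, let
$$M(\beta)=\min_{y>0}\bigl[(\beta+d)\log(1+ty)+D(\beta\|y)\bigr],\qquad g(\beta)=(\beta+d)\log(\beta+d).$$
The bracket is convex in $\log y$. Its minimizer $\eta=\eta(\beta)$ is the positive root of $\eta(1+t\eta+td)=\beta$. Since $\eta$ is continuous in $\beta$, we have $\mathcal M_{\nu_0}(\beta)=\int M(\beta)$ on $\mathcal B_T$.

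**Lemma 5.1.** *We have $M''\le g''$. As $t\to\infty$, $M''\to g''$ uniformly on the compact subsets of $(0,\infty)$.*

*Proof.* Put $s=1+t\eta$ and $\tilde s=s+td$. Then $M'=\log(s\tilde s)$, $\eta'=1/(s+\tilde s-1)$ and $t(\beta+d)=s(\tilde s-1)$. It follows that
$$M''=\frac{t(s+\tilde s)}{s\tilde s(s+\tilde s-1)}=\frac1{\beta+d}\Bigl(1-\frac s{\tilde s(s+\tilde s-1)}\Bigr).$$
The subtracted term is positive and at most $1/\tilde s\le(t(\beta+d))^{-1/2}$. Finally, $g''=1/(\beta+d)$. $\square$

**Lemma 5.2.** *Assume that $\gamma$ is real. For positive functions $x$ and $y$, the function $z=\sqrt{xy}$ and its Fourier coefficients satisfy*
$$\langle x,Ky\rangle\ge\langle z,Kz\rangle=\sum_k\gamma(k)|\hat z(k)|^2. \tag{5.2}$$
*If $\gamma\ge0$, then every positive function $u$ satisfies*
$$\int\frac u{Ku}\le1. \tag{5.3}$$

*Proof.* The measure $\nu$ is symmetric, so
$$\langle x,Ky\rangle=\frac12\iint\bigl[x(f)y(f-v)+x(f-v)y(f)\bigr]\nu(dv)\,df .$$
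The arithmetic-geometric mean inequality gives (5.2). Now take $y=u$ and $x=u/(Ku)^2$, so that $z=u/Ku$. Since $\gamma\ge0$ and $\gamma(0)=1$, we get $\int z\ge(\int z)^2$, which is (5.3). $\square$

### 5.2 Proof of Theorem 2.1

Let $\beta=\beta_{w_\nu}$, $y_0=\eta(\beta)$ and $x_0=y_0+d$. The pair $(x_0,y_0)$ solves (4.3) for $\nu_0$. Using it in (4.2) for $\nu$, and then applying (4.6), we get
$$J(\nu_0)-J(\nu)\ge t\langle x_0,y_0-Ky_0\rangle=\frac t2\iint\bigl(y_0(f)-y_0(f-v)\bigr)^2\nu(dv)\,df\ge0 .$$
The equality uses the fact that $x_0-y_0$ is constant.

If $J(\nu)=J(\nu_0)$, then $x_0$ and $y_0$ are invariant under the translations by $\operatorname{supp}\nu$. They therefore solve (4.3) for $\nu$ also, and so coincide with $x_\nu$ and $y_\nu$. An invariant pair solves (2.2) for $\nu$ if and only if it solves it for $\nu_0$, and the two values of (2.3) are then equal. This observation proves both directions of the equality statement. $\square$

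### 5.3 Proof of Theorem 2.2

Let $\beta\in\mathcal B_T$ and $\bar\beta=\int\beta$. We first show that
$$\mathcal M_\nu(\beta)\ge M(\bar\beta)=\mathcal M_{\nu_\infty}(\beta). \tag{5.4}$$
Given a positive function $y$, put $s=1+tKy$, and define the number $a>0$ by $\log(1+ta)=\int\log s$. By Jensen's inequality, $a\le\int y$ and $\int s^{-1}\ge(1+ta)^{-1}$. Applying (5.3) to $u=1+ty$, we obtain
$$\int\frac ys\le\frac1t\Bigl(1-\int\frac1s\Bigr)\le\frac a{1+ta}.$$
By Jensen's inequality again,
$$\int\beta\log\frac{\beta s}y\ge\bar\beta\log\frac{\bar\beta}{\int y/s}\ge\bar\beta\log\frac{\bar\beta(1+ta)}a .$$
The integral in (5.1) is therefore at least $(\bar\beta+d)\log(1+ta)+D(\bar\beta\|a)\ge M(\bar\beta)$. This bound applies to $\nu_\infty$, for which it is attained by $y=\eta(\bar\beta)\beta/\bar\beta$. This proves (5.4), and Proposition 4.2 gives $J(\nu_\infty)\le J(\nu)$.

The function $g-M$ is convex by Lemma 5.1. Hence
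$$\mathcal M_{\nu_0}(\beta)-\mathcal M_\nu(\beta)\le\int M(\beta)-M(\bar\beta)\le\int g(\beta)-g(\bar\beta). \tag{5.5}$$
For $\beta\in\mathcal B_r$, the function $\beta+d$ takes its values in $(N-r,N]$. The supremum over $\mathcal B_r$ of the right hand side is the largest gap between $z\log z$ and its chord on $[N-r,N]$. It is approached by functions which are close to one of the two endpoints outside a set of small measure.

The chord has slope $\kappa=[N\log N-(N-r)\log(N-r)]/r$, and the gap is largest at $z=e^{\kappa-1}$. With the convention $0\log0=0$, this gives
$$\sup_{\beta\in\mathcal B_r}\Bigl[\int g(\beta)-g(\bar\beta)\Bigr]=e^{\kappa-1}-(N-r)\kappa+(N-r)\log(N-r)=r\,\Delta(N/r). \tag{5.6}$$
Since $(z\log z)''=1/z$, this gap decreases as $N$ increases. It is thus at most $r/e$, and it is at most $r^2/(8(N-r))$ when $r<N$. Proposition 4.3 now yields the upper bounds on $\mathcal L_r(\nu)$.

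Assume finally that $\gamma(k)\to0$. For $\beta\in\mathcal B_r$ and $j\ge1$, let $\beta_j(f)=\beta(jf)$. Then $K\beta_j\to\bar\beta$ uniformly. Indeed, this is clear for trigonometric polynomials, and it follows in general by approximation. Using $y=\eta(\bar\beta)\beta_j/\bar\beta$ in (5.1), we get $\limsup_j\mathcal M_\nu(\beta_j)\le M(\bar\beta)$. On the other hand, $\mathcal M_{\nu_0}(\beta_j)=\int M(\beta)$. By Proposition 4.3,
$$\mathcal L_r(\nu)\ge\int M(\beta)-M(\bar\beta)\qquad\text{for every }t>0.$$
By Lemma 5.1, the right hand side tends to $\int g(\beta)-g(\bar\beta)$ as $t\to\infty$. We conclude with (5.6). $\square$

### 5.4 Proof of Theorem 2.3

Let $\beta\in\mathcal B_r$, $\eta=\eta(\beta)$, and
$$q=\beta-\eta=\frac{(\beta+d)\,t\eta}{1+t\eta}>0 .$$
The two terms in (5.1) are convex in $\log Ky$ and in $\log y$ respectively. Their tangents at $\log\eta$ give
$$(\beta+d)\log(1+tKy)\ge(\beta+d)\log(1+t\eta)+q\log\frac{Ky}\eta,\qquad D(\beta\|y)\ge D(\beta\|\eta)-q\log\frac y\eta .$$
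Adding and integrating, we obtain
$$\mathcal M_{\nu_0}(\beta)-\mathcal M_\nu(\beta)\le\sup_y\int q\log\frac y{Ky}.$$
Since $\log Ky\ge K\log y$, we have $\int\log(y/Ky)\le0$. The bound therefore remains true with $q-\min q$ in place of $q$. Since $0<\eta'<1$, the oscillation of $q$ is at most that of $\beta$, so $0\le q-\min q\le r$. Proposition 4.3 gives $\mathcal L_r(\nu)\le r\Lambda(\nu)$.

Now let $N=T=r$. From $1+ty\ge ty$ we get $M(\beta)\ge\beta\log(t\beta)-\beta$. For a fixed positive function $u$, the choice $y=u/\sqrt t$ in (5.1) gives
$$\mathcal M_\nu(\beta)\le\int\Bigl[\beta\log(t\beta)-\beta-\beta\log\frac u{Ku}\Bigr]+O(t^{-1/2})\qquad(t\to\infty).$$
Hence $\mathcal L_T(\nu)\ge\int\beta\log(u/Ku)$ for all $\beta\in\mathcal B_T$. It remains to let $\beta$ tend to $T\mathbf 1_{\{u>Ku\}}$ in $L^1$, and to take the supremum over $u$. $\square$

### 5.5 Proof of Theorem 2.4

Here $d=0$. With $z=\sqrt{xy}$, we have $D(\beta\|x)+D(\beta\|y)\ge2D(\beta\|z)$. Together with (5.2), this shows that
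$$\mathcal M_\nu(\beta)=\inf_z\Bigl\{2\int D(\beta\|z)+t\sum_k\gamma(k)|\hat z(k)|^2\Bigr\}.$$
If $\gamma\ge\gamma'$, then $\mathcal M_\nu\ge\mathcal M_{\nu'}$, and $J(\nu)\ge J(\nu')$ by Proposition 4.2.

Suppose instead that $\gamma(k)<\gamma'(k)$ for some $k$. Let $K'$ be the convolution with $\nu'$. Put $z=\varepsilon(2+\cos2\pi kf)$ and $\beta=z(1+tK'z)$, where $\varepsilon$ is small enough that $\beta\in\mathcal B_T$. The pair $(z,z)$ solves (4.3) for $\nu'$. Hence
$$\mathcal M_{\nu'}(\beta)-\mathcal M_\nu(\beta)\ge t\varepsilon^2\bigl(\gamma'(k)-\gamma(k)\bigr)/2>0 .$$
By Proposition 4.3, $J(\nu')>J(\nu)$ for some $A$. $\square$

### 5.6 Proof of Corollary 2.5

The estimate (2.4) applies to $\nu$ and to $\nu_\infty$. We only have to establish it for $\nu_0$, which violates Assumption 2.

Fix $f$, and apply (2.4) to the memoryless channel with $L=0$, mean $\mathbf A(f)$ and scattered power $\sigma^2$. Its mutual information is the integrand of (2.1). Its system (2.2) has the constant solution $(x_{\nu_0}(f),y_{\nu_0}(f))$, so its approximation is the integrand of $J(\nu_0)$ at $f$. The difference of these integrands is thus $o(T)$ for each $f$. It is $O(T)$ uniformly in $f$ by Assumptions 1 and 3. Dominated convergence gives $I(\nu_0)=J(\nu_0)+o(T)$. $\square$

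## 6 Proof of Theorem 2.6

### 6.1 One antenna at each side

With $\zeta\sim\mathcal{CN}(0,1)$, let
$$F_\tau(\lambda)=\mathbb E\log\bigl(1+|\sqrt\lambda+\sqrt\tau\,\zeta|^2\bigr),\qquad\lambda,\tau\ge0 .$$

**Lemma 6.1.** *Let $C$ be a deterministic square matrix. Let $Z$ be a matrix of the same size with centered jointly circular Gaussian entries, such that $\mathbb EZZ^*\le I$ and $\mathbb EZ^*Z\le I$. Then*
$$\mathbb E\log\det\bigl(I+(C+\sqrt tZ)(C+\sqrt tZ)^*\bigr)\le\operatorname{Tr}F_t(CC^*).$$

*Proof.* Write $\mathcal DF=(\lambda F')'$. The function
$$h_{\tau,\theta}(\lambda)=\mathbb E\,e^{-\theta|\sqrt\lambda+\sqrt\tau\zeta|^2}=\frac1{1+\theta\tau}\exp\Bigl(-\frac{\theta\lambda}{1+\theta\tau}\Bigr)$$
satisfies $\partial_\tau h=\mathcal Dh$, and $F_\tau=\int_0^\infty(1-h_{\tau,\theta})e^{-\theta}\theta^{-1}d\theta$. Hence $\mathcal DF_\tau=\partial_\tau F_\tau$. Since $\partial_z\partial_{\bar z}\log(1+|z|^2)=(1+|z|^2)^{-2}$, we have
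$$\mathcal DF_\tau(\lambda)=\mathbb E\bigl(1+|\sqrt\lambda+\sqrt\tau\zeta|^2\bigr)^{-2}=\int_0^\infty\theta e^{-\theta}h_{\tau,\theta}(\lambda)\,d\theta .$$
In particular, $\mathcal DF_\tau$ is positive and convex in $\lambda$.

Let $U=\sum_i\sqrt{\lambda_i}\,u_iv_i^*$ be a full singular value decomposition of a square matrix. For $F=F_\tau$ and any matrix $B$ of the same size, we claim that
$$\partial_z\partial_{\bar z}\operatorname{Tr}F\bigl((U+zB)(U+zB)^*\bigr)\Big|_{z=0}=\sum_{i,j}|u_i^*Bv_j|^2\int_0^1\mathcal DF\bigl(\alpha\lambda_i+(1-\alpha)\lambda_j\bigr)d\alpha. \tag{6.1}$$
For $F(\lambda)=\lambda^m$, both sides equal $m\sum_{k=0}^{m-1}\operatorname{Tr}[(UU^*)^kB(U^*U)^{m-1-k}B^*]$. The identity extends to $h_{\tau,\theta}$ by its power series, and to $F_\tau$ by integration over $\theta$. The last step is justified because the first two derivatives of $U\mapsto\operatorname{Tr}h_{\tau,\theta}(UU^*)$ are $O((\theta+\theta^2)(1+\|U\|^2))$.

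Write $Z=\sum_m\zeta_mB_m$, where the $\zeta_m$ are independent $\mathcal{CN}(0,1)$ variables and the $B_m$ are deterministic. By the assumption on $Z$, the matrix $P_{ij}=\sum_m|u_i^*B_mv_j|^2$ has row and column sums at most one. By the convexity and the positivity of $\mathcal DF$, the sum of (6.1) over $B=B_m$ is at most
$$\sum_{i,j}P_{ij}\frac{\mathcal DF(\lambda_i)+\mathcal DF(\lambda_j)}2\le\operatorname{Tr}(\mathcal DF)(UU^*).$$
Put $C_\tau=C+\sqrt\tau Z$. For $0<\tau<t$, Gaussian integration by parts gives
$$\frac d{d\tau}\mathbb E\operatorname{Tr}F_{t-\tau}(C_\tau C_\tau^*)\le\mathbb E\operatorname{Tr}(\mathcal DF_{t-\tau})(C_\tau C_\tau^*)-\mathbb E\operatorname{Tr}(\partial_tF_{t-\tau})(C_\tau C_\tau^*)=0 .$$
Comparing $\tau=t$ with $\tau=0$ proves the lemma. $\square$

Let $N=T=1$, and write $H^n=A^n+\sqrt tZ$. Two distinct entries in one row or in one column of $Z$ belong to different taps. Thus $\mathbb EZZ^*$ and $\mathbb EZ^*Z$ are diagonal, and their entries are at most one. After adding $2L$ zero rows to make the matrices square, Lemma 6.1 gives
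$$\mathbb E\log\det(I+H^nH^{n*})\le\operatorname{Tr}F_t(A^nA^{n*})+2LF_t(0).$$
The matrix $A^nA^{n*}$ is Toeplitz with symbol $|\mathbf A|^2$. By Szegő's theorem and (2.1), $I(\nu)\le\int F_t(|\mathbf A|^2)=I(\nu_0)$. This proves (i).

### 6.2 More than one antenna

Since $N\ge T$, we have $N\ge2$. Let $e_0,e_1\in\mathbb C^N$ be orthonormal, let $v\in\mathbb C^T$ be a unit vector, and let $a>0$. Take
$$A(0)=a\,e_0v^*,\qquad A(1)=a\,e_1v^*,\qquad A(\ell)=0\ \text{ otherwise},$$
and let $\phi$ be supported by $\{0\}$. We shall show that, as $t\to0$,
$$I(\nu)-I(\nu_0)=\frac{a^2t^2}{(1+2a^2)^4}\Bigl(a^2|1-\gamma(1)|^2-1+|\gamma(1)|^2\Bigr)+O(t^3). \tag{6.2}$$
If $\nu\ne\nu_0$, then $\gamma(1)\ne1$. Choosing $a$ large and then $t$ small will prove (ii).

Write $H^n=A^n+\sqrt tZ$, where $Z(k,\ell)=\delta_{k,\ell}W(k,k)$. Put
$$\mathcal A=\begin{bmatrix}I&A^n\\-A^{n*}&I\end{bmatrix},\qquad\mathcal Z=\begin{bmatrix}0&Z\\-Z^*&0\end{bmatrix},\qquad\mathcal G=\mathcal A^{-1}=\begin{bmatrix}Q&-R\\R^*&\widetilde Q\end{bmatrix},$$
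where $\widetilde Q=(I+A^{n*}A^n)^{-1}$, $R=A^n\widetilde Q$ and $Q=I-A^n\widetilde QA^{n*}$. Then $\det(I+H^nH^{n*})=\det(\mathcal A+\sqrt t\mathcal Z)$.

For real $\varepsilon$, the matrix $\mathcal A+\varepsilon\mathcal Z$ is the identity plus a skew-Hermitian matrix, so its inverse has norm at most one. We expand its log-determinant in $\varepsilon$ up to order five. The odd terms have mean zero. By Hölder's inequality for traces, the remainder is at most $\varepsilon^6\operatorname{Tr}(ZZ^*)^3/3$ in absolute value. Therefore, uniformly in $n\ge1$ and in $\nu$,
$$\mathbb E\log\det(I+H^nH^{n*})=\log\det\mathcal A-\frac t2\mathbb E\operatorname{Tr}(\mathcal{GZ})^2-\frac{t^2}4\mathbb E\operatorname{Tr}(\mathcal{GZ})^4+O(nt^3). \tag{6.3}$$

Since $A(0)^*A(1)=0$, the matrix $\widetilde Q$ is block diagonal. The off-diagonal blocks of $Q$ are multiples of $e_1e_0^*$ or $e_0e_1^*$, and so have zero trace. Now
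$$\mathbb E[ZBZ^*](k,k')=\gamma(k-k')\operatorname{Tr}B(k,k')\,I_N$$
for any deterministic $B$, and similarly for $\mathbb E[Z^*BZ]$. It follows that
$$\mathcal S=\mathbb E\,\mathcal{ZGZ}=-\operatorname{diag}\bigl(\mathbb EZ\widetilde QZ^*,\ \mathbb EZ^*QZ\bigr)$$
does not depend on $\nu$. We have $\mathbb E\operatorname{Tr}(\mathcal{GZ})^2=\operatorname{Tr}\mathcal{GS}$. If $Z'$ is an independent copy of $Z$, Wick's formula gives
$$\begin{aligned}\mathbb E\operatorname{Tr}(\mathcal{GZ})^4&=2\operatorname{Tr}(\mathcal{GS})^2+\mathbb E\operatorname{Tr}(\mathcal{GZ}\mathcal G\mathcal Z')^2\\&=2\operatorname{Tr}(\mathcal{GS})^2-4\,\mathbb E\operatorname{Tr}\bigl(QZR^*Z'\widetilde QZ^*RZ'^*\bigr).\end{aligned}$$
Indeed, by circularity, only four products of blocks have a nonzero mean. They agree up to a cyclic permutation and the exchange of $Z$ and $Z'$.

Apart from the remainder, the only part of (6.3) that depends on $\nu$ is thus $t^2\chi_n$, where $\chi_n$ is the last expectation. Contracting the entries of $Z$ and of $Z'$, we get
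$$\chi_n=\sum_{i,j,k,l=-n}^n\gamma(j-l)\gamma(k-i)\operatorname{Tr}\bigl[Q(i,j)R(l,i)\widetilde Q(k,l)R(k,j)^*\bigr].$$
Only the terms with $l=k$, $i=k-p$, $j=k-q$ and $p,q\in\{0,1\}$ are nonzero. Put $\omega=a^2/(1+2a^2)$. Except for a bounded number of values of $k$, we have
$$R(k,k-p)=\frac{a\,e_pv^*}{1+2a^2},\qquad\widetilde Q(k,k)v=\frac v{1+2a^2},\qquad e_q^*Q(k-p,k-q)e_p=\delta_{p,q}-\omega .$$
Hence
$$\lim_n\frac{\chi_n}{2n+1}=\frac{a^2}{(1+2a^2)^3}\Bigl(1+|\gamma(1)|^2-\omega|1+\gamma(1)|^2\Bigr).$$
Subtracting the value of this expression at $\gamma(1)=1$ gives (6.2). $\square$

In this example the singular values of $\mathbf A(f)$ are constant, so $J(\nu)=J(\nu_0)$. The gain comes from the crossing Wick pairing, which the approximation $J$ neglects.

## Appendix. Proof of Proposition 3.1

(i) If $\gamma\ge0$, then $\Lambda(\nu)\le1/e$ by (5.3) and the inequality $\log^+z\le z/e$.

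For the lower bounds, let $U$ be positive and continuous on $\mathbb T^2$. Put $\bar U(f)=\int U(f,v)dv$ and $u_j(f)=U(f,jf)$. Since $\gamma\to0$, we have $Ku_j\to K\bar U$ uniformly. Moreover, $\int V(f,jf)df\to\iint V$ for every continuous $V$. Both facts are checked on characters and follow by approximation. Consequently,
$$\Lambda(\nu)\ge\iint\log^+\frac{U(f,v)}{K\bar U(f)}\,dv\,df .$$
Let $z$ be a positive function such that $m=z/(eKz)<1$. Take
$$U(f,v)=\varepsilon+e\,Kz(f)\bigl(1-\varepsilon^{-1}\operatorname{dist}(v,[0,m(f)])\bigr)^+ .$$
As $\varepsilon\to0$, we have $\bar U\to z$ uniformly, and we obtain
$$\Lambda(\nu)\ge\int m=\frac1e\int\frac z{Kz}.$$
The choice $z=1$ gives $\Lambda(\nu)\ge1/e$. If $\gamma(k)<0$ for some $k$, the choice $z=1+\alpha\cos2\pi kf$ gives
$$\int\frac z{Kz}=1-\frac{\alpha^2}2\gamma(k)\bigl(1-\gamma(k)\bigr)+O(\alpha^3),$$
which exceeds one for small $\alpha>0$.

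(ii) Here $\gamma(k)$ is the Bessel function of order zero at $2\pi f_dk$. By its classical asymptotics [3, §10.17],
$$\pi\sqrt{f_dk}\,\gamma(k)=\cos(2\pi f_dk-\pi/4)+o(1).$$
The cosine has Cesàro mean zero and mean square $1/2$. Thus $\gamma$ takes negative values, and $\Lambda(\nu)>1/e$ by (i).

The Jakes density is at least $1/\pi$ times the probability density $f_d^{-1}(1-|f|/f_d)^+$, whose Fourier coefficients are nonnegative. By (5.3), $\int u/Ku\le\pi$ for every positive function $u$. Since $\log^+z\le\log\pi-1+z/\pi$ for all $z>0$, we get $\Lambda(\nu)\le\log\pi$.

(iii) Let $\psi\ge0$ be a nonzero continuous function whose support is so small that $K\psi=0$ on it. For $u=1+j\psi$, we have $\int\log^+(u/Ku)\ge\int\log(1+j\psi)$, which tends to infinity with $j$. $\square$

## References

[1] A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

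[2] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319, 2001.

[3] *NIST Digital Library of Mathematical Functions*, Chapter 10.

[4] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1975.

[5] R. B. Dozier and J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98, 2007.

[6] J. Dumont, W. Hachem, S. Lasaulce, P. Loubaton and J. Najim. On the capacity achieving covariance matrix for Rician MIMO channels: an asymptotic approach. *IEEE Trans. Inf. Theory* 56, 2010.

[7] W. Hachem, A. Hardy and S. Shamai. Mutual information of wireless channels and block-Jacobi ergodic operators. arXiv:1811.04734.

[8] W. Hachem, P. Loubaton and J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* 17, 2007.

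[9] W. Hachem, A. Moustakas and L. Pastur. The Shannon's mutual information of a multiple antenna time and frequency dependent channel: an ergodic operator approach. arXiv:1504.00847.

[10] J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*, 2007.

[11] D. Hösli, Y.-H. Kim and A. Lapidoth. Monotonicity results for coherent MIMO Rician channels. *IEEE Trans. Inf. Theory* 51, 2005.

[12] E. Jorswieck and M. Mittelbach. Average capacity analysis of continuous-time frequency-selective Rayleigh fading channels with correlated scattering using majorization. arXiv:0901.2042.

[13] N. Levy, O. Zeitouni and S. Shamai. On information rates of the fading Wyner cellular model via the Thouless formula for the strip. arXiv:0806.2991.

[14] T. Mai and R. Speicher. Fuglede-Kadison determinants of matrix-valued semicircular elements and capacity estimates. arXiv:2406.15922.

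[15] L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.

[16] E. Telatar. Capacity of multi-antenna Gaussian channels. *European Trans. Telecommun.* 10, 1999.

[17] A. M. Tulino, G. Caire, S. Shamai and S. Verdú. Capacity of channels with frequency-selective and time-selective fading. *IEEE Trans. Inf. Theory* 56, 2010.

[18] C. Xiao and Y. R. Zheng. Ergodic capacity of doubly selective Rayleigh fading MIMO channels. *Proc. IEEE WCNC*, 2004.

[19] Z. Zhuang, A. Tang, X. Zhang, D. Xu and S. Song. A unified framework for characterizing general MIMO channels. arXiv:2610.08932.
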